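\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}
\title{Suitably Tuned Approximate Message Passing Converges Exactly up to the Gaussian Phase Transition of One-Dimensional Total Variation Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total variation (TV) minimization recovers a piecewise constant signal $x^*\in\R^n$ exactly once the number $m$ of Gaussian measurements passes $\min_\lambda D(\lambda)$, where $D(\lambda)$ is the mean square distance from a Gaussian vector to the scaled subdifferential. Approximate message passing (AMP) is observed to have the same threshold. Its state evolution, however, has been justified only for a limited number of iterations, and so does not show that the iterates converge to $x^*$. We prove that they do. We consider one-dimensional TV and the $\ell_1$ norm, noiseless Gaussian measurements with $m$ proportional to $n$, and signals with few very small nonzero jumps (entries, for $\ell_1$). Let the tuning $\tau$ be bounded, with $D(\tau)<m$ and $\tau D'(\tau)>0$ by margins proportional to $n$. Then, with probability tending to one, the relative error of the unmodified algorithm is at most $(\sqrt{D(\tau)/m}+o(1))^t$ at all iterations $t$ simultaneously. If the number of jumps is proportional to $n$, such a tuning exists everywhere above the phase transition. Below it, no bounded tuning gives geometric convergence with dimension-free constants. The proof shows that a late failure in one dimension could be replayed in a much larger dimension, where a finite-time analysis excludes it.
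\end{abstract}

\section{Introduction}
A structured signal $x^*\in\R^n$ can often be recovered from $m<n$ measurements $y=Ax^*$ by the convex program
\begin{equation}\label{eq:cvx}
\min_x\ f(x):=\|Bx\|_1\quad\text{s.t.}\quad Ax=y .
\end{equation}
For piecewise constant signals, $B$ is the first difference matrix and $f$ is the total variation (TV). For sparse signals, $B=I$. When $A$ is Gaussian, exact recovery by \eqref{eq:cvx} has a sharp phase transition in $m$ \cite{DT,ALMT}. Approximate message passing (AMP) is a much cheaper method, with two matrix--vector products and one denoising step per iteration. It was proposed for $\ell_1$ in \cite{DMM} and for TV in \cite{DJM}, and in both cases experiments show the same phase transition as for \eqref{eq:cvx}.

Zhang, Xu, Cai and Lai \cite{ZXCL} proved that the phase transition of one-dimensional TV minimization is at
\begin{equation}\label{eq:mstar}
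m^*:=\min_{\lambda\ge0}D(\lambda),\qquad D(\lambda):=\E\,\mathrm{dist}(g,\lambda\partial f(x^*))^2,\quad g\sim N(0,I_n).
\end{equation}
They pointed out that it was not known whether TV-AMP has the same phase transition. Two lines of work bear on this question.

First, the state evolution of AMP is now a theorem, for separable \cite{Bolt,BM} and non-separable \cite{BMN,GB} denoisers. It describes a fixed iteration $t$ as $n\to\infty$. Combined with \cite{DJM}, it shows that above $m^*$ the algorithm reaches any fixed relative accuracy. This is weaker than the exact recovery delivered by \eqref{eq:cvx}. For a given matrix, it leaves open whether the iterates converge, stall or diverge.

Second, the horizon has been lengthened for separable denoisers, to $o(\log n/\log\log n)$ iterations in \cite{RV} and to polynomially many in \cite{LW}. These arguments use up fresh randomness of $A$ at every step, and they do not reach $t=\infty$.

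Our main contribution is to remove the horizon. Suppose that $m$ is proportional to $n$ and that $x^*$ has few very small nonzero jumps. Let the tuning $\tau$ be bounded and lie on the increasing branch of $D$ with $D(\tau)<m$, in both respects by a margin. Theorem~\ref{thm:all} shows that state evolution then predicts the error ratio of \emph{every} step. In particular, with probability tending to one,
\begin{equation}\label{eq:intro}
\|x^t-x^*\|_2\le\big(\sqrt{D(\tau)/m}+o(1)\big)^t\,\|x^*\|_2\qquad\text{for all }t\ge0 .
\end{equation}
The algorithm is the original one, with its empirical threshold and its discontinuous empirical Onsager coefficient, and without damping or restarts. Theorem~\ref{thm:pt} deduces that, when the number of jumps is proportional to $n$, the threshold for such geometric convergence is $m^*$. Both theorems also hold for soft-thresholding AMP, where $m^*$ is the Donoho--Tanner threshold. The admissible tunings depend on the signal through $D$, and we prove no convergence for $\tau$ at or below the minimizer of $D$.

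We know of no earlier proof that the unmodified algorithm converges exactly up to the phase transition, even for $\ell_1$. The closest result is that of Celentano, Fan and Mei \cite{CFM}; see also \cite{Cel}. They proved convergence of AMP at fixed $n$ for $\mathbb{Z}_2$-synchronization with a sufficiently strong signal, using the smoothness of that iteration and a locally convex free energy. Our iteration is discontinuous, and we use no free energy. In compressed sensing, \cite{ORS} proves geometric convergence of projected gradient descent, a different algorithm that needs the value $f(x^*)$ for exact recovery.

Section~\ref{sec:back} fixes the setting and explains the approach. Section~\ref{sec:main} contains the theorems and their proofs, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}
\subsection{Definitions and Notations}
Throughout, either $(Bx)_i=x_{i+1}-x_i$ for $1\le i<n$, or $B=I$. In both cases we call the nonzero entries of $Bx$ the jumps of $x$. For vectors in $\R^n$ or $\R^m$ we use the normalized quantities
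\[
\ip uv:=u^Tv/m,\qquad \|u\|:=\|u\|_2/\sqrt m,\qquad \|u\|_{L^2}:=(\E\|u\|^2)^{1/2}.
\]
For a pair $X=(h,z)$ we put $\|X\|^2=\|h\|^2+\|z\|^2$, and for matrices $\|\cdot\|$ is the operator norm. We write $u\simeq v$ if the difference tends to zero in probability. ``W.h.p.'' means with probability tending to one as $n\to\infty$. Constants never depend on $n$.

We consider sequences of problems that satisfy the following two assumptions.
\begin{itemize}
\item[(A1)] The ratio $m/n$ is bounded away from $0$ and $\infty$. The entries of $A$ are independent $N(0,1/m)$. The signal $x^*\ne0$ and the tuning $\tau>0$ are deterministic and may depend on $n$, and $\tau$ is bounded.
\item[(A2)] Few jumps are very small:
\[
\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\,\#\big\{i:\ 0<|(Bx^*)_i|<c\|x^*\|\big\}=0 .
\]
\end{itemize}
For example, (A2) holds almost surely for a signal that jumps at each position independently with a fixed probability and has independent Gaussian levels. By scaling we take $\|x^*\|=1$. We put $K_0:=1+2\sup_n\sqrt{n/m}$.

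Besides Gaussian concentration, we use the following bound \cite{DS}. The singular values of an $m\times k$ matrix with independent $N(0,1/m)$ entries lie within $\sqrt{k/m}+u$ of $1$, except with probability $2e^{-mu^2/2}$. In particular $\|A\|$ is bounded w.h.p.

\subsection{The AMP Algorithm and Its State Evolution \cite{DJM}}
Starting from $x^0=0$ and $\tilde z^0=y$, the algorithm computes
\begin{equation}\label{eq:amp}
\sigma_t=\|\tilde z^t\|,\qquad x^{t+1}=\prox_{\tau\sigma_tf}(x^t+A^T\tilde z^t),\qquad \tilde z^{t+1}=y-Ax^{t+1}+b_t\tilde z^t .
\end{equation}
Here $\prox_{f}(u)$ minimizes $\frac12\|x-u\|_2^2+f(x)$. The Onsager coefficient $b_t$ is the divergence of the denoiser divided by $m$. Thus $mb_t$ is the number of constant pieces of $x^{t+1}$ for TV, and its number of nonzero entries for $\ell_1$ \cite{TT}.

With $\Pi$ denoting Euclidean projection, define
\[
\eta_\sigma(u):=\prox_{\tau f}(x^*/\sigma+u)-x^*/\sigma,\qquad \eta(u):=u-\Pi_{\tau\partial f(x^*)}(u).
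\]
In the variables $h^t=(x^t-x^*)/\sigma_t$, $z^t=\tilde z^t/\sigma_t$ and $a_t=\sigma_t/\sigma_{t+1}$, the iteration reads
\begin{equation}\label{eq:norm}
r^t=h^t+A^Tz^t,\qquad h^{t+1}=a_t\eta_{\sigma_t}(r^t),\qquad z^{t+1}=a_tb_tz^t-Ah^{t+1},
\end{equation}
with $\|z^{t+1}\|=1$. We call $X^t=(h^t,z^t)$ the state. State evolution is the deterministic recursion
\begin{equation}\label{eq:se}
s_0=1,\qquad s_{t+1}=s_t\|\eta_{s_t}(g)\|_{L^2}.
\end{equation}

\subsection{The Function $D$ and the Convex Phase Transition \cite{ZXCL}}
Put $\rho:=\|\eta(g)\|_{L^2}=\sqrt{D(\tau)/m}$. The maps $\eta_\sigma$ and $\eta$ are nonexpansive and move each coordinate by at most $2\tau$. Since $\eta_\sigma$ vanishes on $\tau\partial f(x^*)$, we have $\|\eta_\sigma(u)\|\le\|\eta(u)\|$, as in \cite{OH}. Hence, for a constant $\Lambda\ge1$,
\begin{equation}\label{eq:ratio}
1/\Lambda\le s_{t+1}/s_t\le\rho .
\end{equation}
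So the convex function $D$, whose minimum locates the phase transition of \eqref{eq:cvx}, also bounds the predicted rate of AMP.

Its slope matters as well. The envelope theorem gives $\tau D'(\tau)=-2\E[\eta(g)^T(g-\eta(g))]$, so that
\begin{equation}\label{eq:mu}
\mu:=\E\ip g{\eta(g)}=\rho^2-\frac{\tau D'(\tau)}{2m}.
\end{equation}
Our condition on the tuning is
\begin{equation}\label{eq:T}
\limsup_{n\to\infty}\frac{D(\tau)}m<1,\qquad \liminf_{n\to\infty}\frac{\tau D'(\tau)}m>0. \tag{T}
\end{equation}
It says that $\mu<\rho^2<1$ with margins. The error should shrink at rate $\rho$, while the distance between nearby trajectories shrinks at rate $\sqrt\mu$. Under \eqref{eq:T} the \emph{direction} of the error should therefore settle. This is an analogue of the de Almeida--Thouless condition in \cite{Bolt}.

\subsection{Central Issue and Our Approach}
We must show that $X^t$ stays in a small neighborhood forever. State evolution cannot see a single unstable direction that is excited at size $o(1)$. Linearization is not available either, because $b_t$ is discontinuous and the Jacobian of the denoiser can switch at any step.

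Our proof has three ingredients.
\begin{enumerate}
\item Over any fixed horizon, as $n\to\infty$, small errors in the scalar coefficients of AMP do not accumulate. The tolerated error does not depend on the horizon (Lemma~\ref{lem:robust}).
\item Once finitely many scalars per step are treated as external inputs, the iteration forgets its past at a geometric rate. This holds at finite $n$ and for all times (Lemma~\ref{lem:contr}). The idea resembles that of determining modes in fluid dynamics \cite{FP}.
\item If the state escaped at some time $t^*$ in dimension $n_0$, we could record these scalars and feed them to a problem of much larger dimension. By 2), that problem would reproduce the escape. But there $t^*$ is a fixed horizon, so 1) forbids it.
\end{enumerate}

\section{Main Result}\label{sec:main}
We assume (A1) and (A2) throughout this section.

\subsection{The Denoiser}
For any $x^\circ\in\R^n$ let $\eta^\circ(u)=u-\Pi_{\tau\partial f(x^\circ)}(u)$ and $S_0=\supp Bx^\circ$. The choice $x^\circ=x^*$ gives $\eta$, and $x^\circ=0$ gives $\prox_{\tau f}$. The vector $h=\eta^\circ(u)$ is characterized by
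\begin{equation}\label{eq:kkt}
h=u-\tau B^Tv,\quad \|v\|_\infty\le1,\quad v_i=\sgn(Bx^\circ)_i\ \text{ on }S_0,\quad v_i=\sgn(Bh)_i\ \text{ on }\supp Bh\setminus S_0 .
\end{equation}
We call $S(u):=S_0\cup\supp Bh$ the pattern of $u$. Let $J_S$ be the orthogonal projection onto $\{h:\supp Bh\subseteq S\}$, and put
\[
J(u):=J_{S(u)},\qquad d(u):=\tr J(u)/m=(\dim\ker B+|S(u)|)/m .
\]
Unless stated otherwise, these symbols refer to $x^\circ=x^*$. We write $d_\sigma(u)$ for the value of $d$ at $x^*/\sigma+u$ when $x^\circ=0$, so that $b_t=d_{\sigma_t}(r^t)$.

By \eqref{eq:kkt}, $h=J_S(u-\tau B^Tv_S)$, where $S=S(u)$ and $v_S$ is $v$ with the entries outside $S$ set to zero. The set of $u$ with given $S$ and $v_S$ is convex. Hence $\eta^\circ$ is piecewise affine on every line, and its derivative along the line is given by $J(u)$ except at finitely many points. Jacobians of compositions below always mean the result of the chain rule with these matrices $J(u)$. Since they are valid along every line, Gaussian integration by parts applies to them even if the covariance is singular.

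In particular $\mu=\E d(g)=\E\|J(g)\|_F^2/m$, because $J$ is a projection. Let $g,g'$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian with correlation $c$. Expanding $\eta$ in Hermite polynomials and using $1-c^k\le k(1-c)$, we get
\begin{equation}\label{eq:herm}
\|\eta(g)-\eta(g')\|_{L^2}^2\le\mu\,\E(g_1-g_1')^2 .
\end{equation}

\begin{define}
A random vector $u\in\R^n$ is \emph{$K$-spread} if $\|u\|\le K$ w.h.p.\ and $\PP(u\in E)\le2^n\vol(E)$ for all Borel sets $E$.
\end{define}

\begin{lem}\label{lem:pattern}
Let $x^\circ$ be arbitrary and $K,\omega>0$. There are constants $K',\gamma>0$ and functions $d^-\le d\le d^+$, which are $K'$-Lipschitz and bounded by $K'$, such that every $K$-spread $u$ satisfies w.h.p.
\[
d^+(u)-d^-(u)\le\omega,\qquad |S(u')\,\triangle\,S(u)|\le\omega m\quad\text{for all $u'$ with }\|u'-u\|\le\gamma .
\]
\end{lem}
\begin{proof}
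Choose an integer $L$ with $2n/(Lm)\le\omega/8$ for all $n$. For TV, the pattern cuts $\{1,\dots,n\}$ into pieces. Suppose that $i\in S(u)$ separates two pieces of length at most $L$. Then $(B\eta^\circ(u))_i$ is the difference of the averages of $u$ over these pieces, plus a constant determined by their lengths and by three numbers in $\{-1,0,1\}$. So it is the value at $u$ of one of at most $27L^2$ affine functionals attached to $i$. Their gradients are supported in $[i-L+1,i+L]$, have entries of size at most $1$, and have Euclidean norm at least $L^{-1/2}$. For $\ell_1$ we use the two functionals $u_i\pm\tau$.

Let $\mathrm{gap}_i(u)$ be the least absolute value of the functionals attached to $i$. For $\delta>0$ put
\[
\nu(u):=\frac{2n}{Lm}+\frac1m\sum_i\min\{1,(2-\mathrm{gap}_i(u)/\delta)_+\}.
\]
This function is Lipschitz with a constant independent of $n$. At most $2n/L$ indices border a piece longer than $L$, so for every $u$
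\begin{equation}\label{eq:small}
\#\{i\in S(u)\setminus S_0:\ |(B\eta^\circ(u))_i|\le\delta\}\le m\nu(u).
\end{equation}

If $\nu(u)>\omega/4$, there are $j=\lceil\omega m/(16L)\rceil$ indices at mutual distance at least $2L$ with $\mathrm{gap}_i(u)<2\delta$. Then $u$ lies in $j$ slabs of width at most $4\delta\sqrt L$ with orthogonal normals. There are at most $(27L^2+1)^n$ choices of these slabs. A ball of radius $K\sqrt m$ in dimension at most $n$ has volume at most $(2\pi)^{n/2}e^{K^2m/2}$. Therefore
\[
\PP\big(\nu(u)>\omega/4,\ \|u\|\le K\big)\le2^n(27L^2+1)^n(2\pi)^{n/2}e^{K^2m/2}(4\delta\sqrt L)^j .
\]
Fix $\delta$ so small that this tends to zero, and set
\[
d^-(u):=\frac1m\Big(\dim\ker B+|S_0|+\sum_{i\notin S_0}\min\{1,|(B\eta^\circ(u))_i|/\delta\}\Big),\qquad d^+:=d^-+\nu .
\]
By \eqref{eq:small} these functions have the stated properties. An index in $S(u)\triangle S(u')$ is either counted in \eqref{eq:small} for $u$ or $u'$, or is one where $B\eta^\circ(u)$ and $B\eta^\circ(u')$ differ by more than $\delta$. So there are at most $m(\nu(u)+\nu(u')+4\gamma^2/\delta^2)$ such indices. This is at most $\omega m$ if $\nu(u)\le\omega/4$ and $\gamma$ is small.
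\end{proof}

Let $u$ be a standard Gaussian vector plus a deterministic vector of bounded norm. Then $d^\pm(u)$ concentrate around their means. Since $\omega$ is arbitrary,
\begin{equation}\label{eq:dconc}
u'\simeq u\quad\Longrightarrow\quad d(u')\simeq\E d(u).
\end{equation}

\begin{lem}\label{lem:noise}
For every $\eps>0$ there is $\sigma_*>0$ such that the following holds for large $n$. For all $\sigma\le\sigma_*$ and $\|u\|\le K_0$, there is $\hat u$ with
\[
\|\hat u-u\|\le\eps,\qquad \eta_\sigma(u)=\eta(\hat u),\qquad |d_\sigma(u)-d(\hat u)|\le\eps .
\]
\end{lem}
\begin{proof}
Write $h=\eta_\sigma(u)=u-\tau B^Tv$, where $v$ is a subgradient of $\|\cdot\|_1$ at $Bx^*/\sigma+Bh$. Let $I$ be the set of $i\in\supp Bx^*$ with $|(Bx^*)_i|\le\sigma|(Bh)_i|$. Obtain $\hat v$ from $v$ by setting $\hat v_i=\sgn(Bx^*)_i$ on $I$, and put $\hat u=h+\tau B^T\hat v$. By \eqref{eq:kkt}, $h=\eta(\hat u)$. Also $\|\hat u-u\|_2\le4\tau\sqrt{|I|}$, and the two patterns differ only within $I$. For any $c>0$,
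\[
|I|\le\#\{i:0<|(Bx^*)_i|<c\}+4\sigma^2\|h\|_2^2/c^2 .
\]
Since $\|h\|$ is bounded, it remains to choose $c$ by (A2) and then $\sigma_*$.
\end{proof}

\subsection{Finitely Many Iterations}
The next lemma is a coupling form of the known state evolution with memory \cite{BMN,GB,Reeves}. We include the proof, which is Bolthausen's conditioning argument \cite{Bolt}, because we need to allow singular covariances.

\begin{lem}\label{lem:se}
Let all indices range over a fixed set $\{0,\dots,t^*\}$. Let $(G^t)$ in $\R^n$ and $(W^t)$ in $\R^m$ be independent centered Gaussian families, each i.i.d.\ across coordinates. Let $H^t\in\R^n$ be a Lipschitz function of $G^0,\dots,G^{t-1}$, and let $Z^t$ be $\sum_{s\le t}c_{ts}W^s$ plus a deterministic vector. Suppose that for all $s,t,j$
\[
\E W_1^sW_1^t=\E\ip{H^s}{H^t},\qquad \E G_1^sG_1^t=\E\ip{Z^s}{Z^t},\qquad \E\ip{H^t}{G^j}=\sum_{s<t}\beta_{ts}\E\ip{Z^s}{Z^j},
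\]
and that all coefficients, $L^2$ norms and Lipschitz constants are bounded. Then there is a coupling with $A$ in which
\begin{equation}\label{eq:rules}
AH^t\simeq W^t+\sum_{s<t}\beta_{ts}Z^s,\qquad A^TZ^t\simeq G^t+\sum_{s\le t}c_{ts}H^s .
\end{equation}
\end{lem}
In our applications the third hypothesis holds by integration by parts, with $\beta_{ts}=\E\tr(\partial H^t/\partial G^s)/m$.
\begin{proof}
It suffices to treat subsequences along which all covariances and coefficients converge. Replacing the covariances by their limits moves every vector by $o(1)$ in probability, so we generate the Gaussian vectors with the limiting covariances. All inner products concentrate around their means.

We generate $W^0,G^0,W^1,\dots$ in this order. We reveal $AH^s$ or $A^TZ^s$ only for certain retained vectors. On each side, the retained vectors will have a nonsingular limiting Gram matrix, and every earlier vector will be $\simeq$ a fixed combination of them. Let $P$ and $Q$ project onto the spans of the retained $H^s$ and $Z^s$. By rotation invariance, given the past, $Q^\perp AP^\perp$ is distributed as it would be for an independent copy of $A$.

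To treat $H^t$, let $H=H^t-\sum_sk_sH^s$ be its residual under the limiting regression on the retained vectors, and let $v$ be the limit of $\|H\|$. Let $Y$ be the same combination of the vectors $\sum_j\beta_{sj}Z^j$, $s\le t$. For $j<t$, the relation already proved for $A^TZ^j$ gives
\[
\ip{Z^j}{AH}\simeq\ip{G^j}{H}\simeq\ip{Z^j}{Y}.
\]
Hence $QAH\simeq Y$.

If $v>0$, retain $H^t$. Let $w$ be $Q^\perp AP^\perp H/\|P^\perp H\|$ plus an independent standard Gaussian vector in the range of $Q$. If $v=0$, reveal nothing and draw $w$ independently. In both cases $w$ is standard Gaussian, independent of the past, and $AH\simeq vw+Y$. The vector $W^t:=\sum_sk_sW^s+vw$ has the required covariances and satisfies \eqref{eq:rules}. The vector $Z^t$ is treated in the same way, using $\E\ip{Z^t}{W^j}=\sum_sc_{ts}\E\ip{H^s}{H^j}$.
\end{proof}

The \emph{reference run} $(\bar h^t,\bar z^t,\bar r^t)$ is the recursion \eqref{eq:norm} started from $(-x^*,Ax^*)$, with $\sigma_t,a_t,b_t$ replaced by the deterministic numbers
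\[
s_t,\qquad \bar a_t:=s_t/s_{t+1},\qquad \bar b_t:=\E d_{s_t}(g)=\E\ip g{\eta_{s_t}(g)} .
\]
We write $\bar X^t=(\bar h^t,\bar z^t)$. Its Gaussian model is
\begin{equation}\label{eq:model0}
H^0=-x^*,\qquad Z^t=-W^t,\qquad H^{t+1}=\bar a_t\eta_{s_t}(G^t),
\end{equation}
with covariances defined recursively as in Lemma~\ref{lem:se}. Each $G^t$ and each $W^t$ is then standard Gaussian.

\begin{lem}\label{lem:ref}
Fix $T$. There is a coupling in which, for $t\le T$,
\[
h^t\simeq\bar h^t\simeq H^t,\qquad z^t\simeq\bar z^t\simeq Z^t,\qquad r^t\simeq\bar r^t\simeq G^t,\qquad\sigma_t\simeq s_t .
\]
The Gram matrices of $(\bar h^t)_{t\le T}$ and $(\bar z^t)_{t\le T}$ have bounded inverses w.h.p.
\end{lem}
\begin{proof}
The relations for the reference run follow by induction from \eqref{eq:rules}. Suppose that those for the algorithm hold at time $t$. By \eqref{eq:ratio}, $x^*/\sigma_t+r^t\simeq x^*/s_t+G^t$. Hence $\eta_{\sigma_t}(r^t)\simeq\eta_{s_t}(G^t)$, and $b_t\simeq\bar b_t$ by \eqref{eq:dconc} with $x^\circ=0$. Since $\|\bar z^{t+1}\|\simeq1$, we get $a_t\simeq\bar a_t$ and the relations at time $t+1$.

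The families $(H^t)$ and $(Z^t)$ have the same expected Gram matrix, namely the covariance matrix of $(G_1^t)$. Let $G_\perp=G^t-\E[G^t\mid G^0,\dots,G^{t-1}]$, with coordinate variance $v_t$. This vector is orthogonal in $L^2$ to $H^0,\dots,H^t$, and $\E\ip{H^{t+1}}{G_\perp}=\bar a_t\bar b_tv_t$. By Cauchy--Schwarz, $v_{t+1}\ge(\bar a_t\bar b_t)^2v_tm/n$. Here $\bar a_t\ge1/\rho$. Also $\bar b_t$ is bounded below, because every $i$ with $|(B(x^*/s_t+g))_i|>4\tau$ belongs to the pattern. So the determinant $\prod_{t\le T}v_t$ is bounded below.
\end{proof}

\subsection{Errors in the Coefficients Do Not Accumulate}
From here to the end of the proof of Theorem~\ref{thm:all} we assume \eqref{eq:T}. It suffices to work along subsequences on which $\rho$ and $\mu$ converge. We reuse these letters for the limits, so that $\mu<\rho^2<1$. Fix $\omega_0>0$ such that
\[
\kappa:=\hat a^2(\mu+2\omega_0)<1,\qquad\text{where }\hat a:=1/\rho+2\omega_0 .
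\]
By \eqref{eq:ratio} and Lemma~\ref{lem:noise},
\begin{equation}\label{eq:chi}
\chi_T:=\limsup_{n\to\infty}\,\sup_{t\ge T}\Big(\|\eta_{s_t}(g)-\eta(g)\|_{L^2}+|\bar a_t-1/\rho|+|\bar b_t-\mu|\Big)\longrightarrow0\quad(T\to\infty).
\end{equation}
Let $\xi_s\in\R^m$ and $\zeta_s\in\R^n$, $s\ge0$, be standard Gaussian vectors, independent of each other and of $A$.

\begin{define}
Let $T_1\le T_2\le t^*$ and $\eps>0$, and take $d^\pm$ from Lemma~\ref{lem:pattern} with $K=K_0$ and $\omega=\eps$. An \emph{$\eps$-perturbed run} starts from $X^{T_2}=\bar X^{T_2}$ and satisfies, for $T_2\le t<t^*$,
\begin{gather}
r^t=h^t+A^Tz^t+p^t,\qquad h^{t+1}=a_t\eta(r^t),\qquad z^{t+1}=a_tb_tz^t-Ah^{t+1}+q^t,\label{eq:pert}\\
\big|\|z^{t+1}\|-1\big|\le\eps,\qquad d^-(r^t)-\eps\le b_t\le d^+(r^t)+\eps .\label{eq:cons}
\end{gather}
Here $|a_t-1/\rho|\le\omega_0$ and $|b_t-\mu|\le\omega_0$. The vector $p^t$ is a combination of $\bar h^s,\bar r^s,\zeta_s$ with $s\le T_1$, and $q^t$ is a combination of $\bar z^s,\xi_s$ with $s\le T_1$. Each combination has coefficients of $\ell_1$ norm at most $\eps$.
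\end{define}

In the next lemma it is essential that $\eps$ depends on neither $T_2$ nor $t^*$.

\begin{lem}\label{lem:robust}
For every $\gamma_0>0$ and every sufficiently large $T_1$, there is $\eps>0$ with the following property. For all fixed $t^*\ge T_2\ge T_1$, w.h.p.\ $\|\bar r^{T_2}-\bar r^{T_1}\|\le\gamma_0$, and every $\eps$-perturbed run satisfies $\|X^{t^*}-\bar X^{T_2}\|\le\gamma_0/2$.
\end{lem}
\begin{proof}
\emph{Reduction to a Gaussian model.} For fixed $t^*$, the solution of \eqref{eq:pert} is w.h.p.\ a Lipschitz function of finitely many bounded coefficients, uniformly in $n$. By taking a finite net, we may assume that these coefficients are deterministic, provided we allow $2\eps$ in \eqref{eq:cons} and prove the bound $\gamma_0/3$. We condition on $\xi_s,\zeta_s$, whose norms we may assume to be at most $K_0$.

Use \eqref{eq:model0} up to time $T_2$. For $t\ge T_2$, given
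\[
Z^t=-W^t+\sum_{s<t}e_{ts}W^s+\sum_{s\le T_1}e'_{ts}\xi_s ,
\]
define
\begin{align}
F^t&=\sum_{s<t}e_{ts}H^s+\tilde p^t,\qquad R^t=G^t+F^t,\qquad H^{t+1}=a_t\eta(R^t),\nonumber\\
Z^{t+1}&=-W^{t+1}+a_tb_tZ^t-\sum_{s\le t}\beta_{t+1,s}Z^s+\tilde q^t .\label{eq:Z}
\end{align}
Here $\tilde p^t,\tilde q^t$ are $p^t,q^t$ with $\bar h^s,\bar r^s,\bar z^s$ replaced by $H^s,G^s,-W^s$. Expanding \eqref{eq:Z} defines the next coefficients $e$ and $e'$.

By Lemma~\ref{lem:se} and induction, $(h^t,z^t,r^t)\simeq(H^t,Z^t,R^t)$. The quantities in \eqref{eq:cons} concentrate around their means. We may therefore assume that for $T_2\le t<t^*$
\begin{equation}\label{eq:mean}
\big|\|Z^{t+1}\|_{L^2}-1\big|\le3\eps,\qquad \E d^-(R^t)-3\eps\le b_t\le\E d^+(R^t)+3\eps ,
\end{equation}
since along the remaining $n$ the constraints fail w.h.p. Below, $n$ is large, and the constants in $O(\eps)$ may depend on $T_1$ but not on $T_2$ or $t^*$.

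\emph{The memory terms contract.} Put $w_s=\Lambda^{-(T_1-s)_+}$ and
\[
N_t:=\sum_sw_s|e_{ts}|+\sum_s|e'_{ts}|,\qquad [F]:=\sum_sw_s\sup\|\partial F/\partial G^s\| .
\]
With $C_0=(5\hat a+2)/(1-\kappa)$, we claim that for all $t\le t^*$
\begin{equation}\label{eq:claim}
N_t\le C_0\eps,\qquad[H^t]\le\hat aw_t,\qquad\|H^t\|_{L^2}\le2 .
\end{equation}
For $t\le T_2$ we have $N_t=0$ and $\|H^t\|_{L^2}=1$. Also $[H^0]=0$ and $[H^t]\le\bar a_{t-1}w_{t-1}$. This is at most $\hat aw_t$, by \eqref{eq:ratio} if $t\le T_1$ and by \eqref{eq:chi} if $t>T_1$.

Assume \eqref{eq:claim} up to some $t$ with $T_2\le t<t^*$. Then
\[
[F^t]\le\hat a(N_t+\eps),\qquad\|F^t\|_{L^2}=O(\eps).
\]
Hence $[H^{t+1}]\le a_t(1+[F^t])\le\hat a$ for small $\eps$.

Next, $R^t$ is $K_0$-spread. To see this, condition on the residuals of all the $G^s$ after regression on $G^t$. By \eqref{eq:mean} all coordinate variances lie in $[1/2,2]$. So $F^t$ becomes a function of $G^t$ with Lipschitz constant at most $2\Lambda^{T_1}[F^t]\le1/2$. The map $G^t\mapsto R^t$ thus has a $2$-Lipschitz inverse, and the density of $G^t$ is at most $1$. This gives the volume bound, and the norm bound follows from concentration. Lemma~\ref{lem:pattern} and \eqref{eq:mean} now show that $\mu_t:=\E d(R^t)$ satisfies $|b_t-\mu_t|\le5\eps$. In particular $\mu_t\le\mu+2\omega_0$.

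The chain rule gives $\beta_{t+1,s}=a_t(\mu_t\mathbf 1_{s=t}+\beta'_s)$, where $\beta'_s=\E\tr(J(R^t)\,\partial F^t/\partial G^s)/m$. For a projection $J$ we have $|\tr(JM)|\le\|M\|\tr J$, so $\sum_sw_s|\beta'_s|\le\mu_t[F^t]$. By \eqref{eq:Z},
\[
Z^{t+1}+W^{t+1}=a_t(b_t-\mu_t)Z^t-a_t\sum_s\beta'_sZ^s+\tilde q^t .
\]
The coefficients of $Z^s$ have weighted $\ell_1$ norm at most $w_s(1+C_0\eps)$, because $N_s=0$ whenever $w_s<1$. For small $\eps$ we have $(1+C_0\eps)a_t\le\hat a$, and therefore
\[
N_{t+1}\le\hat a\big(5\eps+(\mu+2\omega_0)\hat a(N_t+\eps)\big)+\eps\le\kappa N_t+(5\hat a+2)\eps\le C_0\eps .
\]
It follows that $\|Z^{t+1}+W^{t+1}\|_{L^2}=O(\eps)$. Hence $\|H^{t+1}\|_{L^2}=\|W^{t+1}\|_{L^2}=1+O(\eps)$, which proves \eqref{eq:claim}.

\emph{The correlations tend to one.} This step follows the covariance recursion of \cite{Bolt,BM2}. Let $\hat G^t$ be $G^t$ scaled to unit variance. For $t\ge T_2$ we have $\|R^t-\hat G^t\|_{L^2}=O(\eps)$ and $\|H^{t+1}\|_{L^2}=1+O(\eps)$, so $a_t=1/\rho+O(\eps)$. Together with \eqref{eq:chi}, this shows that for all $t\ge T_1/2$ the three quantities
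\[
\|H^{t+1}-\eta(\hat G^t)/\rho\|_{L^2},\qquad\|Z^t+W^t\|_{L^2},\qquad\big|\|Z^t\|_{L^2}-1\big|
\]
are at most $\chi:=C\chi_{T_1/2}+O(\eps)$, where $C$ does not depend on $T_1$.

Put $\Delta_{ts}=\|H^t-H^s\|_{L^2}=\|W^t-W^s\|_{L^2}\le4$. For $s,t\ge T_1/2$, the standard deviation of $\hat G^t_1-\hat G^s_1$ is at most $\Delta_{ts}+4\chi$. By \eqref{eq:herm},
\[
\Delta_{t+1,s+1}\le\sqrt\kappa\,\Delta_{ts}+6\chi .
\]
Hence $\Delta_{ts}\le4\kappa^{\lfloor T_1/2\rfloor/2}+6\chi/(1-\sqrt\kappa)$ for all $s,t\ge T_1$. This becomes as small as we wish if we choose $T_1$ large and then $\eps$ small. So do $\|Z^t-Z^s\|_{L^2}$ and $\|G^t-G^s\|_{L^2}$. Both assertions follow by concentration.
\end{proof}

\subsection{Contraction for an Independent Matrix}
\begin{lem}\label{lem:contr}
There are constants $\omega\in(0,\omega_0]$, $\theta<1$ and $C_1$ with the following property. Let $A'$ have the law of $A$, and let $S^\circ$ be a pattern independent of $A'$ with $\tr J_{S^\circ}/m\simeq\mu$. Consider all linear maps
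\begin{equation}\label{eq:maps}
(h,z)\mapsto a\big(J'(h+A'^Tz),\ bz-A'J'(h+A'^Tz)\big),
\end{equation}
where $|a-1/\rho|\le\omega$, $|b-\mu|\le\omega$, and $J'$ is in the convex hull of $\{J_S:|S\triangle S^\circ|\le\omega m\}$. Then w.h.p., for all $t$, every product of $t$ such maps has norm at most $C_1\theta^t$.
\end{lem}
\begin{proof}
Condition on $S^\circ$ and put $J=J_{S^\circ}$. Define
\[
Ue=(e,-A'e),\qquad V(h,z)=h+A'^Tz,\qquad M(h,z)=(0,\mu z)+UJV(h,z).
\]
The map \eqref{eq:maps} equals $a[M+U(J'-J)V+(b-\mu)\,\mathrm{diag}(0,I)]$.

The map $M$ annihilates the component of $h$ in $\ker J$. Take the singular value decomposition of $A'$ on the range of $J$. It splits the rest of $M$ into scalars $\mu$ and blocks
\[
\begin{pmatrix}1&s\\-s&\mu-s^2\end{pmatrix},\qquad|s-1|\le\sqrt\mu+o(1).
\]
Each block has determinant $\mu$ and trace of absolute value at most $2\sqrt\mu+o(1)$. Its eigenvalues thus have modulus $\sqrt\mu+o(1)$. Fix $\theta_0\in(\sqrt\mu,\rho)$. The Schur form of the blocks gives, w.h.p., $\|M^j\|\le C\theta_0^j$ for all $j$.

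Next let $\Gamma_j=VM^jU$. We claim that for all $T$ and $\chi>0$ there is $\omega>0$ such that w.h.p.
\begin{equation}\label{eq:sparse}
\|(J'-J)\Gamma_j(J''-J)\|\le2\chi\qquad\text{for all $j\le T$ and all admissible $J',J''$}.
\end{equation}
Let $u,v$ be deterministic with $\|u\|=\|v\|=1$. Apply Lemma~\ref{lem:se} with $H^0=v$, $Z^t=-W^t$ and $H^{t+1}=JG^t$. It gives $\Gamma_jv\simeq G^j$, so $\ip u{\Gamma_jv}\simeq0$. This holds for all sequences $u,v$, hence uniformly in them. On a ball for the operator norm, $\ip u{\Gamma_jv}$ is a Lipschitz function of $A'$. Applying Gaussian concentration to a Lipschitz extension, we get for large $n$
\[
\PP\big(|\ip u{\Gamma_jv}|>\chi,\ \|A'\|\le K_0+1\big)\le2e^{-cm},\qquad c=c(T,\chi)>0 .
\]
Comparing both projections with $J_{S\cup S^\circ}$ shows that $J_S-J$ has rank at most $|S\triangle S^\circ|$. It is also symmetric and has norm at most $1$. Take a $1/4$-net of the unit sphere of each such range. Together the nets have at most $9^{\omega m}\sum_{i\le\omega m}\binom ni$ points, which is below $e^{cm/3}$ for small $\omega$. A union bound over pairs of points proves \eqref{eq:sparse} when $J',J''$ are of the form $J_S$. Convexity gives the general case.

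Now expand a product of $T$ maps, leaving out the factors $a$. The terms with no factor $b-\mu$ and at most one factor $J'-J$ have total norm at most $CT\theta_0^T$. Fix $T$ so that this is at most $\rho^T/8$. Every other term contains a factor $b-\mu$ or a factor bounded in \eqref{eq:sparse}. These terms have total norm at most $C_T(\chi+\omega)$, which is at most $\rho^T/8$ if $\chi$ and then $\omega$ are small. The factors $a$ contribute at most $2\rho^{-T}$ for small $\omega$. So every product of $T$ maps has norm at most $1/2$, and we take $\theta=2^{-1/T}$.
\end{proof}

\subsection{Exact Convergence}
We can now state and prove the main result.

\begin{thm}\label{thm:all}
Let $f$ be the one-dimensional total variation or the $\ell_1$ norm, and assume (A1), (A2) and \eqref{eq:T}. Then the iterates \eqref{eq:amp} satisfy
\[
\sup_{t\ge0}\left|\frac{\|x^{t+1}-x^*\|_2}{\|x^t-x^*\|_2}-\frac{s_{t+1}}{s_t}\right|\longrightarrow0\quad\text{in probability}.
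\]
In particular, for every $\eps>0$, w.h.p.
\[
\|x^t-x^*\|_2\le\big(\sqrt{D(\tau)/m}+\eps\big)^t\|x^*\|_2\qquad\text{for all }t\ge0,
\]
and so $\PP(\lim_{t\to\infty}x^t=x^*)\to1$.
\end{thm}
By \eqref{eq:chi}, the rate $\sqrt{D(\tau)/m}$ cannot be improved.
\begin{proof}
\emph{Step 1: Constants and the exit time.} Let $\omega$ be as in Lemma~\ref{lem:contr}. We may take it arbitrarily small, and we require $1/\rho-\omega>1$. By Lemmas~\ref{lem:pattern} and~\ref{lem:ref}, there is $\gamma>0$ such that for each fixed $T$, w.h.p.,
\begin{equation}\label{eq:ball}
|S(u)\triangle S(\bar r^T)|\le\omega m\qquad\text{whenever }\|u-\bar r^T\|\le2\gamma .
\end{equation}
The remaining constants are chosen in the following order:
\begin{itemize}
\item a small $\gamma_0\le\min\{\gamma,\omega\}$;
\item a large $T_1$, and then $\eps$ and $d^\pm$, as in Lemma~\ref{lem:robust};
\item a small $\eps_1$, a large integer $\ell$, and a small $\eps_2<\min\{\eps_1,\gamma_0\}$;
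\item $T_2\ge T_1$ so large that, for large $n$, Lemma~\ref{lem:noise} holds with accuracy $\eps_2$ for all $\sigma\le2s_{T_2}$.
\end{itemize}
Put $X^\circ=\bar X^{T_2}$ and $r^\circ=\bar r^{T_2}$. By Lemma~\ref{lem:ref}, w.h.p.\ $\|X^{T_2}-X^\circ\|\le\eps_2$ and $\sigma_{T_2}\le2s_{T_2}$. Let $t^*$ be the first $t\ge T_2$ at which $\|X^t-X^\circ\|>\gamma_0$. Our goal is to show that $t^*=\infty$ w.h.p.

Suppose that $T_2\le t<t^*$ and $\sigma_t\le\sigma_{T_2}$. Lemma~\ref{lem:noise} gives $\hat r^t$ with
\begin{equation}\label{eq:hat}
\|\hat r^t-r^t\|\le\eps_2,\qquad h^{t+1}=a_t\eta(\hat r^t),\qquad|b_t-d(\hat r^t)|\le\eps_2 .
\end{equation}
We have $\|\hat r^t-r^\circ\|\le C\gamma_0$. So $b_t$ is as close to $\mu$ as we wish when $\gamma_0$ is small, by Lemma~\ref{lem:pattern} and \eqref{eq:dconc}. Compare $1/a_t=\|b_tz^t-A\eta(\hat r^t)\|$ with the same expression for the reference run at time $T_2$, and use \eqref{eq:chi}. For small $\gamma_0$ and large $T_1$ we obtain
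\begin{equation}\label{eq:range}
|a_t-1/\rho|\le\omega,\qquad|b_t-\mu|\le\omega,\qquad\|\hat r^t-r^\circ\|\le\gamma/4 .
\end{equation}
In particular $0<\sigma_{t+1}<\sigma_t$. The events used here do not depend on $t$. By induction, w.h.p.\ \eqref{eq:hat} and \eqref{eq:range} hold for all $T_2\le t<t^*$.

\emph{Step 2: Splitting the matrix.} Let $(u_s)$ and $(v_s)$ be the Gram--Schmidt orthonormalizations, for $\ip\cdot\cdot$, of $(\bar h^s)_{s\le T_1}$ and $(\bar z^s)_{s\le T_1}$. Let $P$ and $Q$ project onto their spans. Given the reference run up to $\bar r^{T_1}$, the block $Q^\perp AP^\perp$ is distributed as it would be for an independent copy of $A$. Hence
\[
A':=Q^\perp AP^\perp+\frac1m\sum_s\xi_su_s^T+\frac1m\sum_sv_s\zeta_s^TP^\perp
\]
has the law of $A$ and is independent of $S^\circ:=S(\bar r^{T_1})$. By \eqref{eq:dconc}, Lemma~\ref{lem:contr} applies to $A'$ and $S^\circ$. Moreover
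\begin{equation}\label{eq:split}
A=A'+\frac1m\sum_i\psi_i\phi_i^T,
\end{equation}
where $(\psi_i,\phi_i)$ runs through the pairs $(Au_s-\xi_s,u_s)$ and $(v_s,P^\perp(A^Tv_s-\zeta_s))$. Each $\psi_i$ is a combination of the $\bar z^s,\xi_s$, and each $\phi_i$ is a combination of the $\bar h^s,\bar r^s,\zeta_s$, with $s\le T_1$. By Lemma~\ref{lem:ref}, w.h.p.\ the coefficients are bounded by a constant depending only on $T_1$.

\emph{Step 3: The driven system forgets its past.} An \emph{input} is a vector $\pi=(a,b,(\alpha_i),(\alpha_i'))$. It moves a state $X=(h,z)$ to $X^+=(h^+,z^+)$ by
\begin{equation}\label{eq:driven}
r=h+A'^Tz+\sum_i\alpha_i\phi_i,\qquad h^+=a\eta(r),\qquad z^+=abz-A'h^+-\sum_i\alpha_i'\psi_i .
\end{equation}
By \eqref{eq:hat} and \eqref{eq:split}, the algorithm follows \eqref{eq:driven} for $T_2\le t<t^*$, except that $r$ is displaced to $\hat r^t$, by at most $\eps_2$. Its inputs are
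\[
\pi_t=\big(a_t,\ b_t,\ (\ip{\psi_i}{z^t})_i,\ (\ip{\phi_i}{h^{t+1}})_i\big).
\]
They lie in a compact set $\mathcal C$, independent of $n$, on which $a$ and $b$ obey \eqref{eq:range}.

Consider any trajectory of \eqref{eq:driven} with inputs in $\mathcal C$ and displacements of $r$ of size at most $\eps_2$. Suppose that
\begin{equation}\label{eq:stay}
\|X^s-X^\circ\|\le2\gamma_0\ \ (t_0\le s\le t),\qquad\|r^s-r^\circ\|\le\gamma/2\ \ (t_0\le s<t).
\end{equation}
Compare it with the trajectory that starts from $X^\circ$ at time $t_0$, with the same inputs and no displacements. We claim that for $t_0\le s\le t$ their triples $(X^s,r^s,X^{s+1})$ differ by at most
\begin{equation}\label{eq:forget}
C_2\big(\theta^{s-t_0}\|X^{t_0}-X^\circ\|+\eps_2\big),
\end{equation}
where $C_2$ depends only on $C_1,\theta,\hat a$ and $K_0$. We may thus require $3C_2\gamma_0\le\gamma/2$.

Assume the claim at all steps before $s$. At those steps both vectors $r$ lie within $\gamma$ of $r^\circ$, hence within $2\gamma$ of $\bar r^{T_1}$. Integrate $J(\cdot)$ along the segment between them. By \eqref{eq:ball}, the difference of the two values of $\eta$ is $J'$ times the difference of the arguments, with $J'$ admissible in Lemma~\ref{lem:contr}. The terms in $\alpha_i,\alpha_i'$ cancel. So the difference of the states evolves by maps \eqref{eq:maps}, with an additive error of at most $C\eps_2$ per step. Lemma~\ref{lem:contr} bounds the difference at time $s$, and one step of \eqref{eq:driven} is Lipschitz. This proves \eqref{eq:forget}.

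Define the \emph{record} of a step to be the vector
\[
\Big((\ip{\psi_i}z)_i,\ (\ip{\phi_i}{h^+})_i,\ \|z^+\|,\ d^-(r),\ d^+(r),\ \|r-r^\circ\|,\ \|X^+-X^\circ\|\Big),
\]
measured in the maximum norm. It is a Lipschitz function of $(X,r,X^+)$, with a constant determined by $T_1$ and $\eps$. For a word of at most $\ell$ inputs, let $\Phi_n(\text{word})$ be the last record when \eqref{eq:driven} is run from $X^\circ$ with these inputs.

Take a trajectory as above that starts within $\eps_2$ of $X^\circ$ at time $T_2$ and satisfies \eqref{eq:stay} from $T_2$ to $t$. Put $t_0=\max\{T_2,t-\ell+1\}$. If $\ell$ is large and $\eps_2$ is small, then \eqref{eq:forget} gives
\begin{equation}\label{eq:window}
\big\|\text{record of step }t-\Phi_n(\pi_{t_0},\dots,\pi_t)\big\|_\infty\le\eps_1/3 .
\end{equation}

\emph{Step 4: Replay.} Let $\mathcal E_n$ be the intersection of the finitely many high-probability events used in Steps 1--3. On $\mathcal E_n$, the function $\Phi_n$ is bounded and Lipschitz on the fixed compact set $\bigcup_{j\le\ell}\mathcal C^j$, uniformly in $n$. By the Arzel\`a--Ascoli theorem, such functions can be divided into finitely many classes of diameter at most $\eps_1/3$.

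Suppose that $\PP(t^*<\infty)$ does not tend to zero. Then there are a class $\mathcal F$ and a subsequence along which the event
\[
\mathcal B_n:=\mathcal E_n\cap\{t^*<\infty\}\cap\{\Phi_n\in\mathcal F\}
\]
has probability bounded below. Fix one dimension $n_0$ in this subsequence and one outcome in $\mathcal B_{n_0}$. This gives a deterministic time $t^*$ and deterministic inputs $\pi_{T_2},\dots,\pi_{t^*-1}$.

Let $n$ be any dimension in the subsequence, and work on $\mathcal B_n$. Run \eqref{eq:driven} in dimension $n$ from its own $X^\circ$, with these recorded inputs. We claim that every record of this replay is within $\eps_1$ of the corresponding record in dimension $n_0$. Suppose this holds before step $t$. The records contain the distances to $r^\circ$ and $X^\circ$, so the replay satisfies \eqref{eq:stay} if $\eps_1\le\min\{\gamma_0/2,\gamma/4\}$. Thus \eqref{eq:window} applies in both dimensions. Since $\Phi_n$ and $\Phi_{n_0}$ differ by at most $\eps_1/3$, the claim holds at step $t$.

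By \eqref{eq:split}, the replay satisfies \eqref{eq:pert} with
\[
p^t=\sum_i\big(\alpha_{ti}-\ip{\psi_i}{z^t}\big)\phi_i,\qquad q^t=\sum_i\big(\ip{\phi_i}{h^{t+1}}-\alpha'_{ti}\big)\psi_i .
\]
Every bracket vanishes in dimension $n_0$, so it is at most $\eps_1$ in absolute value in the replay. Likewise, \eqref{eq:cons} holds with tolerance $\eps_2$ in dimension $n_0$, and so with tolerance $2\eps_1$ in the replay. If $\eps_1$ is small in terms of $T_1$ and $\eps$, the replay is therefore an $\eps$-perturbed run. It also satisfies
\[
\|X^{t^*}-X^\circ\|>\gamma_0-\eps_1\ge\gamma_0/2 .
\]
This happens with probability bounded below as $n\to\infty$, with $t^*$ fixed, which contradicts Lemma~\ref{lem:robust}. Hence the exit time is infinite w.h.p.

\emph{Step 5: The error ratios.} The error ratio at step $t$ equals $\|h^{t+1}\|/(a_t\|h^t\|)$. W.h.p., for all $t\ge T_2$, \eqref{eq:range} holds and $|\|h^t\|-1|\le2\gamma_0$. So the ratio is within $C\omega$ of $\rho$. By \eqref{eq:chi} the same holds for $s_{t+1}/s_t$ if $T_1$ is large. For $t<T_2$ the two ratios differ by $o(1)$ in probability, by Lemma~\ref{lem:ref}. Since $\omega$ is arbitrarily small, the first assertion follows. The others follow from \eqref{eq:ratio} and $x^0=0$.
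\end{proof}

\begin{thm}\label{thm:pt}
Let $f$ be the one-dimensional total variation or the $\ell_1$ norm. Assume (A1) and (A2), and suppose that $x^*$ has at least $c_0n$ jumps for some $c_0>0$. Fix $\eps>0$.
\begin{enumerate}
\item If $m\ge(1+\eps)m^*$, let $\tau$ be the largest solution of $D(\tau)=(m+m^*)/2$. This tuning is bounded, and there is $\theta<1$, depending only on $\eps$, such that w.h.p.\ $\|x^t-x^*\|_2\le\theta^t\|x^*\|_2$ for all $t$.
\item If $m\le(1-\eps)m^*$, then for every bounded tuning there is $c>0$ such that, for each fixed $t$, w.h.p.\ $\|x^t-x^*\|_2\ge c\|x^*\|_2$. Hence, for any constants $C$ and $\theta<1$, the probability that $\|x^t-x^*\|_2\le C\theta^t\|x^*\|_2$ for all $t$ tends to zero.
\end{enumerate}
\end{thm}
\begin{proof}
1) Every $w\in\partial f(x^*)$ satisfies $w^Tx^*=f(x^*)$. Projecting $g-\lambda w$ onto $x^*$ gives
\[
D(\lambda)\ge\lambda^2f(x^*)^2/\|x^*\|_2^2\ge c\lambda^2n
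\]
for large $n$, by (A2) and the assumption on the number of jumps. So $\tau$ exists and is bounded. It exceeds a minimizer $\lambda^*$ of $D$, and convexity gives
\[
\tau D'(\tau)\ge(\tau-\lambda^*)D'(\tau)\ge(m-m^*)/2 .
\]
Also $D(\tau)/m\le(2+\eps)/(2+2\eps)$. Thus \eqref{eq:T} holds, and Theorem~\ref{thm:all} applies.

2) This part needs only finite-time state evolution, as in \cite{DJM,BMN}. We have $D(\tau)/m\ge1/(1-\eps)$. By Lemma~\ref{lem:noise}, there is $\sigma_*\in(0,1)$ such that, for large $n$, $s_{t+1}\ge s_t$ whenever $s_t\le\sigma_*$. By \eqref{eq:ratio}, $s_t\ge\sigma_*/\Lambda$ for all $t$. Finally, Lemma~\ref{lem:ref} gives $\|x^t-x^*\|\simeq s_t$.
\end{proof}

\section{Conclusion}\label{sec:conc}
We have proved that suitably tuned AMP for one-dimensional TV and for $\ell_1$ converges exactly, at the rate predicted by state evolution. The result holds for noiseless Gaussian measurements in the proportional regime and for signals with few very small jumps. In this setting, the threshold $\min_\lambda D(\lambda)$ of \cite{ZXCL} is also the threshold for geometric convergence of AMP with dimension-free constants.

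Three questions remain open. The first concerns tunings with $D'(\tau)\le0$, which include the minimizer of $D$. There $\mu\ge\rho^2$, and the contractions used above are lost. The second is whether AMP can converge slowly below the phase transition, which Theorem~\ref{thm:pt} does not exclude. The third is TV in higher dimensions, which would need an analogue of Lemma~\ref{lem:pattern}.

\end{document}
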